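\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[round,authoryear]{natbib}
\usepackage[margin=1.15in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\newcommand{\EE}{\mathbb E}
\newcommand{\pP}{\mathscr P}
\newcommand{\ZZ}{\mathsf Z}
\newcommand{\eE}{\mathcal E}
\newcommand{\dd}{\,\mathrm d}
\DeclareMathOperator{\Ai}{Ai}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title[Patient savers under transition uncertainty]{Patient Savers under Transition Uncertainty: Consumption, Wealth, and the Cost of Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A household that cannot borrow learns, by Bayes' rule, the transition matrix of the finite Markov chain driving its income. We solve this problem asymptotically as the discount factor $\beta$ tends to one. We assume smooth concave utility, bounded positive income with positive long-run variance, a constant return $1\le R\le 1/\beta$, and an arbitrary prior on a compact convex set of irreducible matrices. Marginal utility equals the posterior average of an explicit expression involving the Airy function. The error is uniform over all beliefs, and it vanishes when wealth is large but small relative to $1/(1-\beta)$. Three consequences follow. Uncertainty about regime persistence can lower or raise consumption, and we give conditions for each. When the truth is drawn from the prior, the build-up of wealth has the same diffusion limit as under full information. Finally, up to a bounded term, the welfare cost of learning equals a discounted sum of squared errors in estimating mean income.
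\end{abstract}

\maketitle

\section{Introduction}

A household deciding how much to save must judge how long good and bad times will last. \citet{MZ} model this judgment as Bayesian learning about an unknown transition matrix. They show that the optimal policy exists, is unique, and is monotone and, under CRRA utility, concave. Their economic conclusions come from a numerical example with two candidate matrices, in which learning first depresses consumption and then leaves the household with more wealth.

This leaves the main economic questions without theorems. How do beliefs enter the consumption function? When does transition uncertainty raise saving? Does it enlarge the buffer stock, and what does it cost? The questions are hard because the posterior is a state variable whose dimension grows with the number of candidates. Moreover, the usual contraction estimates deteriorate as $\beta$ and $\beta R$ approach one, which is the relevant case at monthly frequency.

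This paper answers them for patient households with bounded income and a constant return $1\le R\le 1/\beta$. Write $\delta=1-\beta$, and let $\mu_P$ be mean income under the transition matrix $P$. Our main result is that optimal consumption at wealth $w$, state $z$ and belief $\theta$ satisfies
\[
u'(c(w,z,\theta))=\int\big[u'(\mu_P)-u''(\mu_P)\,b_P(w)\big]\,\theta(\mathrm dP)+O\big(w^{-7/4}+\delta^{1/2}+\delta w\big).
\]
Here $b_P$ is an explicit function that depends on $P$ only through the mean and the long-run variance of income. The error constant does not depend on $\beta$, $R$ or $\theta$. The belief may be concentrated or diffuse, with finite or uncountable support in a fixed compact set of irreducible matrices. To this accuracy, the learning problem is solved by one integral, with no grid on beliefs and no iteration.

The formula has three consequences. First, in the range $1\ll w\ll1/\delta$, transition uncertainty acts as a static risk to permanent income. Compared with a household that takes the posterior mean matrix to be true, a prudent household consumes less when the persistence of recessions is uncertain. It can consume more when the persistence of expansions is uncertain.

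Second, this precaution leaves no first order trace on the build-up of wealth. If the truth is drawn from the prior, rescaled wealth converges to the same diffusion as under full information, whatever the prior.

Third, learning is nonetheless costly. Up to a bounded term, the utility loss is a discounted sum of squared errors in estimating the single number $\mu_P$. The loss stays bounded as $\beta\to1$ when there are finitely many candidates. It grows like $\log(1/\delta)$, with an explicit coefficient, when the prior has a continuous density.

Our beliefs are more general than those of \citet{MZ}, and our shocks are less general. In particular, their calibration has risky returns and lognormal income, and our theorems do not cover it.

\subsection*{Related Literature}

With a known income process, \citet{Sch}, \citet{Yaari}, \citet{Bew} and \citet{LZ} show that long-lived or patient agents self-insure almost perfectly. We give the next term in the policy, with an error bound, and allow the process to be unknown. \citet{MST} and \citet{MT} study the different limit $w\to\infty$ at fixed $\beta$. \citet{Holm} and \citet{RP} obtain analytical consumption functions with a borrowing constraint and no learning. \citet{Wang} solves a Gaussian learning model with exponential utility and no borrowing constraint.

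\citet{CS} find in numerical examples that the anticipated utility rule of \citet{Kreps} approximates Bayesian saving well when transition probabilities are unknown. Propositions~\ref{p:ce} and~\ref{p:sign} identify cases in which the two agree and cases in which they do not. Averaging full-information solutions over the posterior is a known heuristic in partially observed control \citep{LCK}. In online allocation with replenishment, \citet{Chen} obtain regret rates that are optimal up to logarithmic factors for linear rewards. Our welfare result concerns concave utility and identifies the loss up to an additive constant. Its logarithmic growth parallels the Bayes redundancy of \citet{CB}.

Several of our tools are classical. Airy functions arise in drift control with a linear holding cost \citep{KR}, and our limiting diffusion is that of \citet{FS}. We use perturbed test functions \citep{Kush} and comparison arguments for the Euler equation, as in \citet{Acik}. The new step is to construct sub- and supersolutions on the whole space of beliefs.

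Section~\ref{s:opt} sets out the model and the main theorem. Section~\ref{s:prop} treats precautionary saving, wealth and welfare. The appendices contain the proofs.

\section{Optimality Results}\label{s:opt}

\subsection{Problem Statement}

The household maximizes $\EE\sum_{t\ge0}\beta^tu(c_t)$ subject to
\[
w_{t+1}=R(w_t-c_t)+Y_{t+1},\qquad 0\le c_t\le w_t .
\]
Income is $Y_t=Y(Z_t,\varepsilon_t)$. Here $\{Z_t\}$ is a Markov chain on a finite set $\ZZ$, and $\{\varepsilon_t\}$ is an independent {\sc iid} sequence with known law. Consumption $c_t$ may depend on the history $\mathscr F_t$ of states and innovations.

\begin{assumption}\label{a:u}
The function $u$ is $C^3$ on $(0,\infty)$, with $u'>0$, $u''<0$, $u'(0+)=\infty$ and $u'(\infty)=0$. Income takes values in $[y_-,y_+]\subset(0,\infty)$. Moreover, $1/2\le\beta<1$ and $1\le R\le1/\beta$.
\end{assumption}

We write
\[
\delta:=1-\beta,\qquad \rho:=1-\beta R\in[0,\delta],\qquad r:=R-1\in[0,2\delta].
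\]

\subsection{Beliefs and Learning}

For an irreducible transition matrix $P$, let $\pi_P$ be its stationary distribution and let $\mu_P$ be the stationary mean of income. Set
\[
\sigma_P^2:=\lim_{t\to\infty}t^{-1}\Var_P(Y_1+\dots+Y_t),\qquad A_P:=-u''(\mu_P).
\]

\begin{assumption}\label{a:P}
The set $\pP$ of candidates is a compact convex set of irreducible transition matrices, and $\sigma_P^2>0$ on $\pP$.
\end{assumption}

Both assumptions are maintained throughout. A \emph{belief} is any Borel probability measure $\theta$ on $\pP$. A finite list of candidates is included by letting $\pP$ be its convex hull. After a transition from $z$ to $\hat z$, the belief becomes $\hat\theta(\mathrm dP)\propto P(z,\hat z)\theta(\mathrm dP)$. Fix a norm $|\cdot|$ on matrices, and define
\[
\bar P(\theta):=\int P\dd\theta,\qquad \bar\mu(\theta):=\int\mu_P\dd\theta,\qquad v(\theta):=\int|P-\bar P(\theta)|^2\dd\theta .
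\]
Their values at the date $t$ posterior $\theta_t$ are $\bar P_t$, $\bar\mu_t$ and $v_t$. The symbol $\EE$ refers to the law under which $P$ is drawn from the initial belief and then generates $\{Z_t\}$. Hats denote next period values.

\subsection{Optimal Policy}

Let $V(w,z,\theta)$ be the value function. We first record standard facts.

\begin{proposition}[Existence and the Euler equation]\label{p:dp}
The function $V$ is finite, is concave and continuously differentiable in $w>0$, and satisfies the Bellman equation. The unique maximizer $c(w,z,\theta)$ is an optimal policy and is nondecreasing in $w$. Moreover, $\lambda:=u'\circ c=\partial_wV$ satisfies
\begin{equation}\label{e:euler}
\lambda(w,z,\theta)\ge\beta R\,\EE\,\lambda\big(R(w-c(w,z,\theta))+\hat Y,\hat Z,\hat\theta\big),
\end{equation}
with equality if $c(w,z,\theta)<w$. We have $\lambda\le u'(y_-)$ for $w\ge y_-$. For fixed $\beta$ and $R$, $\lambda\to0$ as $w\to\infty$, uniformly in $(z,\theta)$.
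\end{proposition}

When $\theta$ is the point mass at $P$, we write $V_P(w,z)$ and $c_P(w,z)$ and call the household \emph{informed}.

Let $\Ai$ be the Airy function, with zeros $-\zeta_1>-\zeta_2>\cdots$, where $\zeta_1=2.338\ldots$. For $x>0$ and $\rho>0$, define
\begin{equation}\label{e:b}
b_P(x):=\sigma_P^2a_P\frac{\Ai'(a_Px-\zeta_1)}{\Ai(a_Px-\zeta_1)},\qquad
a_P:=\left(\frac{2\rho\,u'(\mu_P)}{A_P\sigma_P^4}\right)^{1/3}.
\end{equation}
For $\rho=0$ we use the limit $b_P(x):=\sigma_P^2/x$. We write $b^\rho_P$ when the dependence on $\rho$ matters. Finally, set
\[
\eE(w):=w^{-7/4}+\delta^{1/2}+\delta w .
\]

\begin{theorem}[The consumption function under learning]\label{t:main}
There are constants $C,\delta_0>0$, depending only on $u$, the income specification and $\pP$, with the following property. For all $\delta\le\delta_0$, $R\in[1,1/\beta]$, $w\ge y_-$, $z\in\ZZ$ and all beliefs $\theta$,
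\begin{equation}\label{e:main}
\Big|u'(c(w,z,\theta))-\int\big[u'(\mu_P)+A_Pb_P(w)\big]\,\theta(\mathrm dP)\Big|\le C\,\eE(w).
\end{equation}
In particular, $|u'(c(w,z,\theta))-\int u'(c_P(w,z))\,\theta(\mathrm dP)|\le2C\eE(w)$.
\end{theorem}

The function $b_P$ is the saving of an informed household out of its mean income. It is close to $\sigma_P^2/w$ when $a_Pw$ is small, and it becomes negative at a wealth level of order $\rho^{-1/3}$. If $\rho$ is of order $\delta$, then at that scale $b_P$ varies by amounts of order $\delta^{1/3}$, while the error is $O(\delta^{1/2})$. We do not claim that the exponents in $\eE$ are sharp.

\section{Properties of Consumption, Wealth and Welfare}\label{s:prop}

\subsection{Precautionary Saving}

When beliefs are concentrated, the household acts almost as if its estimates were correct.

\begin{proposition}[Certainty equivalence]\label{p:ce}
There are $C,\eta_0>0$ such that, for all small $\delta$, all $y_-\le w\le\eta_0/\delta$, all $(z,\theta)$ and all $P\in\pP$,
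\begin{equation}\label{e:ce}
|c(w,z,\theta)-\bar\mu(\theta)+b_P(w)|\le C\big(\eE(w)+v(\theta)+|P-\bar P(\theta)|^2\big).
\end{equation}
Hence $c(w,z,\theta)=c_{\bar P(\theta)}(w,z)+O(\eE(w)+v(\theta))$ in this range.
\end{proposition}

The policy $c_{\bar P(\theta)}$ is the \emph{anticipated utility} rule. It uses the same one-period forecast as the Bayesian policy, so the difference between them isolates the effect of transition uncertainty. With diffuse beliefs, this difference need not vanish.

Let $\ZZ=\{0,1\}$, representing expansion and recession, with conditional mean incomes $y_0>y_1$. Let $p_i$ be the probability of leaving state $i$.

\begin{proposition}[Uncertainty about persistence]\label{p:sign}
Fix a nondegenerate belief $\theta$, and let $\delta\to0$, $w\to\infty$ and $\delta w\to0$. Then $c(w,z,\theta)-c_{\bar P(\theta)}(w,z)$ converges, and its limit has the following sign.
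\begin{enumerate}
\item If only $p_1$ is uncertain and $u'''\ge0$, the limit is negative.
\item If only $p_0$ is uncertain, the limit is positive provided that
\begin{equation}\label{e:prud}
-\frac{u'''(\mu_P)}{u''(\mu_P)}\,(\mu_P-y_1)<2
\end{equation}
on the convex hull of the support of $\theta$. It is negative if the reverse strict inequality holds there.
\end{enumerate}
\end{proposition}

For CRRA utility with risk aversion $2$, condition \eqref{e:prud} says that income in recessions exceeds one third of mean income. Uncertainty about how long expansions last then \emph{reduces} saving.

\subsection{Wealth Accumulation}

For $\varrho\ge0$ and $P\in\pP$, consider
\begin{equation}\label{e:sde}
\mathrm dX_t=b_P^{\varrho}(X_t)\dd t+\sigma_P\dd B_t,\qquad X_0=0,\qquad X_t>0\text{ for }t>0,
\end{equation}
where $B$ is a standard Brownian motion. If $\varrho=0$, then $X/\sigma_P$ is the three-dimensional Bessel process. If $\varrho>0$, then $X$ is the Ferrari--Spohn diffusion. Its invariant density is proportional to $\Ai(a_Px-\zeta_1)^2$, with $a_P$ evaluated at $\varrho$.

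\begin{theorem}[Learning does not change the limit law of wealth]\label{t:wealth}
Fix $w_0\ge y_-$, an initial state and any prior $\theta$. Take a sequence of parameters $(\beta,R)$ and time scales $N\to\infty$ such that $\delta N\to0$ and $\rho N^{3/2}\to\varrho\in[0,\infty)$. If $P$ is drawn from $\theta$, then optimal wealth satisfies
\[
\big(P,\;(N^{-1/2}w_{\lfloor Nt\rfloor})_{t\ge0}\big)\Longrightarrow(P,X)
\]
in the topology of locally uniform convergence. Here $X$ solves \eqref{e:sde} with $B$ independent of $P$. At each $t$, the mean and the variance also converge. The informed household has the same limit.
\end{theorem}

For example, if $R=\beta^{-\alpha}$ with $0\le\alpha<1$, we may take $N=\rho^{-2/3}$. This is the time scale on which the buffer stock is built. If the prior has an atom at $P$, the conclusion also holds conditional on that $P$ being true. This is the form of the experiment in \citet{MZ}. In our setting, any difference in mean wealth at this time scale is of smaller order than the buffer itself.

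\subsection{The Welfare Cost of Learning}

Define
\[
W(\theta):=\int V_P(w_0,z)\,\theta(\mathrm dP)-V(w_0,z,\theta).
\]
We also consider the \emph{plug-in rule}, under which $c_t$ is the point of $[y_-,w_t]$ nearest to
\begin{equation}\label{e:rule}
R^{-1}\big(\bar\mu_t+rw_t-\max\{b_{\bar P_t}(w_t),-1\}\big).
\end{equation}

\begin{theorem}[Reduction to an estimation problem]\label{t:welfare}
Fix $w_0\ge y_-$. There are $C,\delta_0>0$ such that, for all $\delta\le\delta_0$, $R\in[1,1/\beta]$, $z\in\ZZ$ and all priors $\theta$,
\[
\Big|W(\theta)-\frac12\sum_{t\ge0}\beta^t\,\EE\big[A_P(\bar\mu_t-\mu_P)^2\big]\Big|\le C .
\]
The expected utility of the plug-in rule is at least $V(w_0,z,\theta)-C$.
\end{theorem}

Neither the return nor the borrowing constraint appears in the sum. To evaluate it, let $\bar y(z):=\EE Y(z,\varepsilon)$, and let $\tau_P^2$ be the long-run variance of $\bar y(Z_t)$ under $P$.

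\begin{proposition}[Finite and continuous priors]\label{p:rate}
If $\theta$ has finite support, then $W(\theta)$ stays bounded as $\beta\to1$. If $\pP$ has nonempty interior in the space of matrices with unit row sums, and $\theta$ has a continuous density on $\pP$, then, uniformly in $R\in[1,1/\beta]$,
\[
\lim_{\beta\to1}\frac{W(\theta)}{\log(1/\delta)}=\frac12\int A_P\tau_P^2\,\theta(\mathrm dP).
\]
\end{proposition}

The number of unknown transition probabilities thus matters only through $\tau_P^2$. When the limit is positive, replacing a continuous prior by a fixed finite list of candidates changes the order of the welfare cost.

\appendix

\section{Proof of Section~\ref{s:opt} Results}

We write $I:=(u')^{-1}$ and $\lambda_\infty(\theta):=\int u'(\mu_P)\dd\theta$. The letters $C$ and $\kappa$ denote large and small positive constants that may change from line to line. In this appendix they depend only on $u$, the income specification and $\pP$, as do the constants in $O(\cdot)$ and $\asymp$.

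\begin{proof}[Proof of Proposition~\ref{p:dp}]
Since $\beta R\le1$, every plan satisfies $\sum_{t<T}\beta^tc_t+\beta^Tw_T\le w+y_+/\delta$. For each $\eta>0$ there is $C_\eta$ with $u(c)\le C_\eta+\eta c$. Hence
\[
V\le C_\eta/\delta+\eta(w+y_+/\delta),\qquad V\ge u(\min\{w,y_-\})/\delta .
\]
These bounds show that $V$ is finite and that the finite horizon values $V_T$ converge to $V$. They also give
\begin{equation}\label{e:tvc}
\beta^tV(w_t,Z_t,\theta_t)\to0\quad\text{uniformly along every plan.}
\end{equation}
Only countably many beliefs can be reached from a given one, so the standard dynamic programming argument yields the Bellman equation. The function $V$ is concave because the constraints are linear. The maximizer is unique, is positive because $u'(0+)=\infty$, and is optimal by \eqref{e:tvc}.

The envelope theorem of \citet{BS} gives $\partial_wV=u'\circ c$, so $c$ is nondecreasing. Inequality \eqref{e:euler} is the first order condition. The same conditions for $V_T$ give $\partial_wV_T\le u'(y_-)$ on $[y_-,\infty)$ by induction, and this bound passes to the limit. Finally, for $w>y_-$, concavity gives $\lambda(w)\le(V(w)-V(y_-))/(w-y_-)$, which tends to zero uniformly.
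\end{proof}

For $P\in\pP$, let $h_P$ and $k_P$ be the solutions with $\pi_P$-mean zero of the Poisson equations
\begin{align*}
h_P(z)-Ph_P(z)&=\EE^P_z[\hat Y-\mu_P],\\
k_P(z)-Pk_P(z)&=\EE^P_z\big[\tfrac12(\hat Y-\mu_P)^2+(\hat Y-\mu_P)h_P(\hat Z)\big]-\tfrac12\sigma_P^2 .
\end{align*}
The second right side has mean zero by the autocovariance formula for $\sigma_P^2$. The objects $\pi_P,\mu_P,\sigma_P^2,h_P,k_P$ are smooth in $P$, and hence bounded and Lipschitz on $\pP$. For a smooth function $F$, put
\[
F^P(x,z):=F(x)+F'(x)h_P(z)+F''(x)k_P(z).
\]

\begin{lemma}[One-step expansion]\label{l:ito}
For $|d|\le C$ and $x$ sufficiently large,
\begin{multline*}
\EE_z^PF^P(x+d+\hat Y-\mu_P,\hat Z)-F^P(x,z)\\
=F'(x)d+\tfrac12\sigma_P^2F''(x)+O\big(|F''(x)d|+\sup|F'''|\big),
\end{multline*}
where the supremum is over $[x-C-y_+,x+C+y_+]$.
\end{lemma}

\begin{proof}
Expand $F$, $F'$ and $F''$ about $x$ to orders two, one and zero, and use the Poisson equations.
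\end{proof}

Define
\[
n_2(x):=\rho^{2/3}(1+\rho^{1/3}x)^{-1/2},\qquad n(x):=x^{-2}+n_2(x).
\]
Note that $(xn)^2\le2(x^{-2}+\rho x)$.

\begin{lemma}[Properties of $b_P$]\label{l:airy}
We have
\begin{equation}\label{e:ode}
A_P\big(b_Pb_P'+\tfrac12\sigma_P^2b_P''\big)=\rho\,u'(\mu_P).
\end{equation}
Moreover, uniformly in $x>0$, $\rho\ge0$ and $P,Q\in\pP$:
\begin{enumerate}
\item $-b_P'\ge\sigma_P^2/x^2$, $-b_P'\asymp n$, $|b_P''|\le Cn/x$ and $|b_P'''|\le Cn/x^2$;
\item $\sigma_P^2/x-b_P\asymp xn_2$, so $|b_P|\le Cxn$, and $b_P\le-\kappa xn$ if $\rho^{1/3}x\ge C$;
\item $|b_P-b_Q|\le C|P-Q|\,xn$ and $|b'_P-b'_Q|\le C|P-Q|\,n$.
\end{enumerate}
\end{lemma}

\begin{proof}
The case $\rho=0$ is immediate. For $\rho>0$, Airy's equation gives $b_P^2+\sigma_P^2b_P'=\sigma_P^4(a_P^3x-a_P^2\zeta_1)$, and differentiation gives \eqref{e:ode}. The Hadamard product for $\Ai$ yields
\[
-b_P'(x)=\sigma_P^2\sum_{j\ge1}\big(x+(\zeta_j-\zeta_1)/a_P\big)^{-2}.
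\]
Since $\zeta_j\asymp j^{2/3}$ and $a_P\asymp\rho^{1/3}$, the terms with $j\ge2$ have sum $\asymp n_2$. This and termwise differentiation prove (1).

Because $\Ai''(-\zeta_1)=0$, we have $b_P(x)-\sigma_P^2/x\to0$ as $x\to0$. Integration then gives (2). For (3), note that $\log\sigma_P^2$ and $\log a_P$ are Lipschitz in $P$, uniformly in $\rho$. Now use $a\,\partial_ab=b+xb'$ and $a\,\partial_ab'=2b'+xb''$.
\end{proof}

Along a history, put
\[
\Delta_t:=|P-\bar P_t|+v_t^{1/2},\qquad
\Xi_t:=\max_{j\le t}\Big|\sum_{i=1}^j(Y_i-\mu_P)\Big|+\sum_{j<t}\Delta_j .
\]
The posterior mean of any Lipschitz function of $P$ is within $O(\Delta_t)$ of its true value.

\begin{lemma}[Uniform speed of learning]\label{l:learn}
For every initial $(z,\theta)$, we have $\|\Delta_t\|_4\le C(1+t)^{-1/2}$ and $\|\Xi_t\|_4\le C\sqrt t$. Moreover, there is a function $G(z,\theta)\in[0,1]$ such that
\begin{equation}\label{e:G}
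\EE\hat G-G\le-\kappa\big(v(\theta)^{8/7}+\EE(\hat G-G)^2\big).
\end{equation}
\end{lemma}

\begin{proof}
Given $P$, a centered partial sum of a bounded function of $(Z_{t-1},Z_t,\varepsilon_t)$ is a martingale with bounded increments plus a bounded term. This follows from the Poisson equation, with bounds uniform on $\pP$. By Burkholder's inequality, its running maximum is $O(\sqrt t)$ in $L^4$.

Apply this to the transition counts. Since $\pi_P$ is bounded below, the empirical transition matrix $\tilde P_t$ satisfies $\|\tilde P_t-P\|_4\le C(1+t)^{-1/2}$. Conditional expectation contracts $L^4$, so
\[
\|v_t^{1/2}\|_4\le\|P-\bar P_t\|_4\le2\|P-\tilde P_t\|_4 .
\]
The first two claims follow.

Hence $U(z,\theta):=\sum_{t\ge0}\EE v_t^{8/7}\le C$, and $\EE\hat U=U-v^{8/7}$. Take $G:=1-\exp(-U)$. On $[0,C]$, the map $U\mapsto1-\exp(-U)$ has first derivative in $[\kappa,1]$ and second derivative at most $-\kappa$. This gives \eqref{e:G}.
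\end{proof}

\begin{lemma}[A coarse bound]\label{l:coarse}
For each $\eta\in(0,1)$ there is $w(\eta)$, independent of $\beta,R,z,\theta$, such that $\lambda(w,z,\theta)\le\lambda_\infty(\theta)+2\eta$ for $w\ge w(\eta)$.
\end{lemma}

\begin{proof}
Follow the optimal path from $w>2y_+$, and write $\lambda_t$ for marginal utility. Let $\nu$ be the first date at which $\lambda_t\le\lambda_\infty(\theta_t)+\eta$ or $w_t\le y_+$. For $t<\nu$,
\[
c_t<I(\lambda_\infty(\theta_t)+\eta)\le\min\{y_+,\ \mu_P-\kappa\eta+C\Delta_t\}.
\]
So \eqref{e:euler} holds with equality before $\nu$. As $\lambda_\infty(\theta_t)$ is a martingale, $\lambda_t-\lambda_\infty(\theta_t)$ stopped at $\nu$ is a bounded submartingale. Also, $w_t\ge w+\kappa\eta t-C\Xi_t$ for $t\le\nu$.

By Lemma~\ref{l:learn}, outside an event of probability at most
\[
p(w):=C\sum_tt^2(w+\kappa\eta t)^{-4},
\]
we have $w_t\ge(w+\kappa\eta t)/2>y_+$ for all $t\le\nu$. In that case $\nu$ is finite, since otherwise $w_t\to\infty$ and $\lambda_t\to0$. It follows that $\lambda_0-\lambda_\infty(\theta)\le\eta+Cp(w)$. Finally, $p(w)\to0$ as $w\to\infty$.
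\end{proof}

We now construct a supersolution ($s=1$) and a subsolution ($s=-1$) of the Euler equation. We choose, in this order, a small $f_0>0$, a large $K$, the number $x_0:=2K^3$, and a small $\delta_0$. The constants $C$ and $\kappa$ do not depend on these choices. The symbol $o(1)$ refers to $\delta\to0$ with the other choices fixed.

Let $e:=\rho^{1/2}$ if $s=1$ and $e:=\delta^{1/2}$ if $s=-1$. For $x\ge x_0/2$, define
\begin{gather*}
f_1(x):=Kx^{-7/4},\qquad f(x):=f_1(x)+Ke+Ke^2x,\qquad m(x):=n(x)+Ke^2,\\
\Gamma:=1+K^{-1/2}G(z,\theta),\qquad g_P:=b_P+s\Gamma f/A_P,\\
\Lambda(x,z,\theta):=\int\big[u'(\mu_P)+A_P\,g_P^P(x,z)\big]\dd\theta .
\end{gather*}
The factor $\Gamma$ falls in expectation as the household learns. This will offset the errors caused by dispersed beliefs.

We have $|f'|\le2f/x$ and $f_1\le1/(Kx)$. Thus $|f_1'|\le Cn/K$, and Lemma~\ref{l:airy} gives
\begin{equation}\label{e:gb}
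|g_P'|\le Cm,\qquad|g_P''|\le Cn/x,\qquad|g_P'''|\le Cn/x^2 .
\end{equation}
Both $g_P'$ and $A_Pg_P'$ are $Cm$-Lipschitz in $P$. For small $\delta$, we also have
\begin{equation}\label{e:small}
(xn)^2\le2f/K,\qquad m\le Cf/K,\qquad m\le C(f/K)^{8/7},\qquad\rho(xn+f)\le2mf/K .
\end{equation}

\begin{lemma}[Strict super- and subsolutions]\label{l:bar}
Let $x\ge x_0$. Suppose that at $(x,z,\theta)$ either $s=1$ and $\partial_x\Lambda\le0$, or $s=-1$ and $\Lambda>0$. Then $\Lambda>0$, and there is $\tilde c\in(0,C]$ such that
\begin{equation}\label{e:strict}
\mathcal R:=s\big(\beta R\,\EE\Lambda(x-\omega+\hat Y,\hat Z,\hat\theta)-\Lambda(x,z,\theta)\big)\le-\kappa\,m\min\{f,f_0\}.
\end{equation}
Here $\tilde c=I(\Lambda)$ and $\omega:=\tilde c$ if $s=1$, while $\tilde c\le I(\Lambda)$ and $\omega:=\tilde c-rx$ if $s=-1$.
\end{lemma}

\begin{proof}
\textbf{Step 1.} We bound $f$. If $s=-1$, then $\Lambda>0$ and $b_P\le\sigma_P^2/x$ imply $f\le C$. In this case also $rx\le2f/K$.

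If $s=1$, the hypothesis and \eqref{e:gb} give
\begin{equation}\label{e:slope}
\int A_Pg_P'\dd\theta\le Cn/x .
\end{equation}
Since $A_Pg_P'\ge K\rho-Cn$, we get $K\rho\le Cn$ and $m\le Cn$. As $n\le x^{-2}+(\rho/x)^{1/2}$, it follows that $K\rho x\le C/K$. Hence $f\le f_0$.

\textbf{Step 2.} We expand $\mathcal R$ for an arbitrary $\omega$ with $|\omega|\le C$. Let $d_P:=\mu_P-\omega$ and $\hat x:=x-\omega+\hat Y$. By Bayes' rule,
\[
\EE\Lambda(\hat x,\hat Z,\hat\theta)=\int\EE_z^P\Big[u'(\mu_P)+A_Pg_P^P(\hat x,\hat Z)+s(\hat\Gamma-\Gamma)f^P(\hat x,\hat Z)\Big]\dd\theta,
\]
where $g_P$ is formed with the current $\Gamma$. Apply Lemma~\ref{l:ito} to the middle term. In the last term, $f^P(\hat x,\hat Z)=f(x)(1+O(1/x))$. By \eqref{e:G} and Young's inequality,
\[
f\,\EE(\hat G-G)+C(f/x)\,\EE|\hat G-G|\le-\kappa fv^{8/7}+Cf/x^2 .
\]
The factor $\beta R=1-\rho$ subtracts $\rho\lambda_\infty+O(\rho(xn+f))$ from the expectation. Using \eqref{e:gb} and \eqref{e:small}, we obtain
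\begin{multline}\label{e:exp}
\mathcal R\le s\int\Big[A_P\big(g_P'd_P+\tfrac12\sigma_P^2g_P''\big)-\rho u'(\mu_P)\Big]\dd\theta+\frac{Cn}x\int|d_P|\dd\theta\\
+CK^{-1/2}mf-\kappa K^{-1/2}fv^{8/7}.
\end{multline}
Considering the cases $v\le f/K$ and $v>f/K$, we see from \eqref{e:small} that
\begin{equation}\label{e:absorb}
mv\le CK^{-1}\big(mf+fv^{8/7}\big).
\end{equation}
For large $K$, the last line of \eqref{e:exp} therefore absorbs any term $Cmv$.

\textbf{Step 3.} Suppose that $f\le f_0$, and put $q:=f/K+f^2$. Then $g_P^2\le Cq$ is small, and $\gamma_P:=\mu_P-g_P(x)$ is $C$-Lipschitz in $P$. Let $\bar\gamma$ be its mean under $\theta$. Taylor's theorem gives
\[
\Lambda=\int u'(\gamma_P)\dd\theta+O(q)=u'(\bar\gamma)+O(q+v).
\]
By the first equality, $\Lambda$ lies in a fixed compact subset of $(0,\infty)$. Take $\tilde c:=I(\Lambda)$. Then
\[
d_P=g_P+(\gamma_P-\bar\gamma)+O(q+v).
\]
The covariance of $A_Pg_P'$ and $\gamma_P$ under $\theta$ is $O(mv)$. Also,
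\[
x^{-1}\int|d_P|\dd\theta\le x^{-2}+\int d_P^2\dd\theta\le C(q+v).
\]
Substituting into \eqref{e:exp} and using \eqref{e:ode} and \eqref{e:absorb}, we find
\begin{equation}\label{e:H}
\mathcal R\le\Gamma\int H_P\dd\theta+C(K^{-1/2}+f_0)mf-\kappa K^{-1/2}fv^{8/7},
\end{equation}
where
\[
H_P:=fg_P'+b_Pf'+\tfrac12\sigma_P^2f''=L_Pf+s(\Gamma/A_P)ff'
\]
and $L_PF:=(b_PF)'+\frac12\sigma_P^2F''$.

\textbf{Step 4.} We show that $\int H_P\dd\theta\le-\kappa mf+Cmv$. With \eqref{e:absorb} and \eqref{e:H}, this proves \eqref{e:strict} when $f\le f_0$. By Lemma~\ref{l:airy},
\[
L_Pf_1\le\Big[\big(-1-\tfrac74+\tfrac{77}{32}\big)\frac{\sigma_P^2}{x^2}+Cn_2\Big]f_1=\Big[-\frac{11\sigma_P^2}{32x^2}+Cn_2\Big]f_1 .
\]
If $Cn_2\le\sigma_P^2/(8x^2)$, this is at most $-\kappa nf_1$. Otherwise $x\ge\kappa\rho^{-1/3}$, so that $f_1\le CK\rho^{7/12}=o(1)Ke$. In both cases,
\begin{equation}\label{e:Lf}
L_Pf\le-\kappa nf+Ke^2b_P .
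\end{equation}

Let $s=-1$. Then $f'\ge Ke^2-Cn/K$, and
\[
Ke^2b_P\le CKe^2/x\le CK^{-1/2}(x^{-2}+Ke^2)Ke\le CK^{-1/2}mf .
\]
Hence $H_P\le-\kappa mf$ for large $K$.

Let $s=1$, so that $e^2=\rho$ and $f'\le K\rho$. If $b_P>0$, then $\rho^{1/3}x\le C$ and $K\rho b_P\le CK\rho xn\le C\rho^{1/6}nf$. So \eqref{e:Lf} gives $H_P\le-\kappa nf+CK\rho f$. Since $m\le Cn$, this suffices when $K\rho\le\kappa_1n$, for a small constant $\kappa_1$.

Suppose instead that $K\rho>\kappa_1n$. Since $n\ge n_2$, we have $x\ge\kappa K^{-2}\rho^{-1}$. For small $\delta$, it follows that $b_P\le-\kappa xn$, $f\le2K\rho x$ and $f_1=o(1)f$. Therefore
\[
b_Pf'+\tfrac12\sigma_P^2f''\le-\kappa xnK\rho+Cnf_1\le-\kappa nf .
\]
The covariance of $A_P$ and $g_P'$ is $O(mv)$, so \eqref{e:slope} gives $\int g_P'\dd\theta\le C(n/x+mv)$. The claim follows from the definition of $H_P$.

\textbf{Step 5.} It remains to treat $s=-1$ and $f_0<f\le C$. Here $xn\le CK^{-1/2}$, so $\Lambda\le\lambda_\infty-f_0/2$. We may assume $f_0\le u'(y_+)$. Take $\tilde c:=I(\lambda_\infty-f_0/2)$, which is at most $\min\{I(\Lambda),C\}$. Since $I(\lambda_\infty)=\bar\mu+O(v)$,
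\[
\bar\mu-\omega\le-\kappa f_0+C(v+1/K).
\]
Also $-A_Pg_P'\asymp m$, and its covariance with $\mu_P$ is $O(mv)$. Hence
\[
\int A_Pg_P'd_P\dd\theta\ge\kappa f_0m-Cm(v+1/K).
\]
The other terms in the first line of \eqref{e:exp} are $O(n/x+\rho)=O(m/K)$. By \eqref{e:absorb}, $\mathcal R\le-\kappa f_0m+CK^{-1/2}m$. This proves \eqref{e:strict}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}]
Fix $\beta$ and $R$. On a bounded set of $x\ge x_0$, the right side of \eqref{e:strict} is at most some $-m_0<0$, uniformly in $(z,\theta)$.

\emph{Lower bound.} Take $s=-1$ and $x=w+x_0$, and let $D:=\Lambda(x,z,\theta)-\lambda(w,z,\theta)$. Suppose that $S:=\sup D>0$, where the supremum is over all $w>0$ and $(z,\theta)$. It is finite because $\Lambda\le C$.

Wherever $D>0$, we have $\Lambda>0$, so $x$ is bounded and Lemma~\ref{l:bar} applies. At such a point $c>I(\Lambda)\ge\tilde c$, and thus $R(w-c)\le w-\omega$. Since $\lambda$ is nonincreasing in wealth, \eqref{e:euler} gives
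\[
\lambda\ge\beta R\,\EE\lambda(w-\omega+\hat Y,\hat Z,\hat\theta)\ge\beta R\,\EE\Lambda(x-\omega+\hat Y,\hat Z,\hat\theta)-S\ge\Lambda+m_0-S .
\]
So $D\le S-m_0$ wherever $D>0$, a contradiction.

\emph{Upper bound.} Take $s=1$. For small $\delta$, Lemma~\ref{l:airy} gives $\Lambda\ge\lambda_\infty+\kappa/x_0$ on $[x_0/2,x_0]$. By Lemma~\ref{l:coarse}, choose $w_1$, independent of $\beta$ and $R$, such that $\lambda\le\lambda_\infty+\kappa/x_0$ for $w\ge w_1$. We also take $w_1$ larger than the bound on $\tilde c$.

Set $x=w-w_1$ and $D:=\lambda(w,z,\theta)-\Lambda(x,z,\theta)$ for $x\ge x_0/2$. Then $D\le0$ for $x\le x_0$. As $b_P\ge-C\sqrt{\rho x}$ and $f\ge K\rho x$, the function $\Lambda$ is bounded away from zero. By Proposition~\ref{p:dp}, $D$ is bounded above and is negative outside a bounded set of $x$.

Suppose that $S:=\sup D>0$. Fix any $(z,\theta)$ for which $D$ is somewhere positive, and let $x>x_0$ maximize $D$. Because $\lambda$ is nonincreasing, $\partial_x\Lambda\le0$ at $x$, so Lemma~\ref{l:bar} applies. There $c<\tilde c<w$. Hence \eqref{e:euler} is an equality and $R(w-c)\ge w-\omega$. Consequently,
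\[
\lambda\le\beta R\,\EE\Lambda(x-\omega+\hat Y,\hat Z,\hat\theta)+S\le\Lambda-m_0+S .
\]
Taking the supremum over $(z,\theta)$ again gives a contradiction.

\emph{Conclusion.} The numbers $K,x_0,w_1$ are now fixed. For $w\ge2(w_1+x_0)$, each barrier differs from the integral in \eqref{e:main} by at most a constant times $n(w)+f(w)$, and hence by at most a constant times $\eE(w)$. For smaller $w\ge y_-$, both terms on the left of \eqref{e:main} are bounded, while $\eE(w)$ is bounded below. The last claim follows by applying \eqref{e:main} to point masses.
\end{proof}

\section{Proof of Section~\ref{s:prop} Results}

\begin{proof}[Proof of Proposition~\ref{p:ce}]
For small $\eta_0$, Theorem~\ref{t:main} bounds $u'(c)$ away from zero when $C\le w\le\eta_0/\delta$. Hence $y_-\le c\le C$ on the whole stated range. We also choose $\eta_0$ so that $b_P\ge-1$ on this range.

Let $\Delta:=|P-\bar P|+v^{1/2}$. Since $b_P^2\le C(wn)^2\le C\eE$, Lemma~\ref{l:airy}(3) and \eqref{e:main} give
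\[
u'(c)=u'(\bar\mu)-u''(\bar\mu)b_P(w)+O(\eE+\Delta^2).
\]
Taylor's theorem yields \eqref{e:ce}. For the last claim, apply \eqref{e:ce} with $P=\bar P$ both to $\theta$ and to the point mass at $\bar P$, and use $\bar\mu=\mu_{\bar P}+O(v)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:sign}]
By Theorem~\ref{t:main}, the limit is $I(\int u'(\mu_P)\dd\theta)-\mu_{\bar P}$. Here $\mu_P=(p_1y_0+p_0y_1)/(p_0+p_1)$. Direct differentiation gives
\[
\frac{\partial^2u'(\mu_P)}{\partial p_i^2}=A_P\Big(\frac{\partial\mu_P}{\partial p_i}\Big)^2\Big[-\frac{u'''(\mu_P)}{u''(\mu_P)}-\frac2{\mu_P-y_{1-i}}\Big].
\]
Since $y_1<\mu_P<y_0$, the claims follow from Jensen's inequality.
\end{proof}

From now on, constants may also depend on $w_0$. We consider two paths. The first is the optimal path up to date $T:=\lfloor\eta_1/\delta\rfloor$, for a small constant $\eta_1$. On it, $w_t\le R^t(w_0+ty_+)\le\eta_0/(2\delta)$. The second is the plug-in path, for which we set $T:=\infty$. On either path,
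\begin{equation}\label{e:path}
c_t=\bar\mu_t-b_P(w_t)+O\big(\eE(w_t)+\Delta_t^2\big)\quad\text{whenever }w_t\le\eta_0/\delta .
\end{equation}
For the optimal path this is \eqref{e:ce}. For the plug-in path it follows from Lemma~\ref{l:airy}(3), because $\min_\pP\mu_P>y_-$ and so the projection onto $[y_-,w_t]$ is active only for bounded $w_t$.

\begin{lemma}[Path estimates]\label{l:path}
On either path, $\|w_t\|_4\le C\sqrt{1+t}$ for $t<T$, and
\[
\sum_{t<T}\beta^t\,\EE w_t^{-13/4}\le C,\qquad
\sum_{t<T}\beta^t\,\EE\big[\Delta_t^3+\Delta_t\eE(w_t)+\eE(w_t)^2\big]\le C .
\]
\end{lemma}

\begin{proof}
Write $w_{t+1}=w_t+d_t+Y_{t+1}-\mu_P$. On the optimal path, $d_t=\mu_P-c_t+r(w_t-c_t)$. On the plug-in path, $d_t=\mu_P-\bar\mu_t+\max\{b_{\bar P_t}(w_t),-1\}$ unless the projection is active. In both cases $|d_t|\le C$.

\textbf{Step 1.} We bound the moments. On the optimal path, \eqref{e:path} gives
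\[
d_t\le C(1/w_t+\Delta_t+\delta^{1/2}+\delta w_t).
\]
For $j\le t$, sum the increments after the last date up to $j$ at which wealth was at most $w_0+\sqrt t$. This yields
\[
\max_{j\le t}w_j\le C\Big(1+\sqrt t+\Xi_t+\delta^{1/2}t+\delta t\max_{j\le t}w_j\Big).
\]
For $t\le T$ and small $\eta_1$, the last term can be moved to the left, and $\delta^{1/2}t\le\sqrt t$. On the plug-in path, $d_t\le C(1/w_t+\Delta_t)$, so the last two terms are absent. Lemma~\ref{l:learn} now gives the moment bound.

\textbf{Step 2.} We bound the drift from below. Let $x_t:=w_t+S$ for a large constant $S$. We claim that, with $C$ independent of $S$,
\begin{equation}\label{e:drift}
d_t\ge\sigma_P^2/x_t-C\ell_t,\qquad\ell_t:=x_t^{-7/4}+\delta^{2/3}x_t+\Delta_t .
\end{equation}
On the optimal path, $d_t\ge\mu_P-c(x_t,Z_t,\theta_t)$ by monotonicity. Now use \eqref{e:ce}, Lemma~\ref{l:airy}(2) and the inequality $\delta^{1/2}\le x^{-7/4}+\delta^{2/3}x$.

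On the plug-in path, either $c_t$ is at most \eqref{e:rule} or $c_t=y_-$. In the first case $d_t\ge\mu_P-\bar\mu_t+b_{\bar P_t}(x_t)$. In the second, $d_t\ge\mu_P-y_-\ge\sigma_P^2/x_t$. Both imply \eqref{e:drift}.

\textbf{Step 3.} Let $F(x)$ be $\log x$ or $x^{-5/4}-x^{-1}$. For large $x$, the function $F^P$ is increasing in $x$, $|F''|\le CF'/x$ and $|F'''|\le CF'/x^2$. To bound the increment of $F^P(x_t,Z_t)$ from below, we may therefore replace $d_t$ by the larger of $-C$ and the right side of \eqref{e:drift}. By Lemma~\ref{l:ito}, the mean increment given $(P,\mathscr F_t)$ is at least
\[
\sigma_P^2\big(F'(x_t)/x_t+\tfrac12F''(x_t)\big)-CF'(x_t)\ell_t .
\]
For the two choices of $F$, the first term equals $\frac12\sigma_P^2x_t^{-2}$ and $\frac5{32}\sigma_P^2x_t^{-13/4}$. For large $S$, Young's inequality gives the respective lower bounds
\[
\kappa x_t^{-2}-C(\delta^{2/3}+\Delta_t^2)\quad\text{and}\quad
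\kappa x_t^{-13/4}-C\big(\delta+\delta^{1/3}x_t^{-2}+\Delta_t^{13/5}\big).
\]
Multiply by $\beta^t$, take expectations and sum by parts. Since $x_t\le C(1+t)$, the increments contribute at most $C\log(1/\delta)$ in the first case and $C$ in the second. By Lemma~\ref{l:learn}, the first case gives $\sum_{t<T}\beta^t\EE x_t^{-2}\le C\delta^{-1/3}$. The second then gives $\sum_{t<T}\beta^t\EE x_t^{-13/4}\le C$. As $w_t\ge y_-$, the same bound holds for $w_t$.

The final claim follows from these bounds, Lemma~\ref{l:learn}, the inequality $\Delta w^{-7/4}\le\Delta^{13/6}+w^{-13/4}$, and $\sum_t\beta^t(1+t)^a\le C_a\delta^{-a-1}$ for $a>-1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:wealth}]
The function $b_P^\varrho(x)-\sigma_P^2/x$ is Lipschitz on $[0,\infty)$. So Girsanov's theorem constructs a solution of \eqref{e:sde} from the Bessel process. The drift is decreasing, which gives pathwise uniqueness.

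By the definition of $h_P$, the process
\[
M_t:=\sum_{j<t}(Y_{j+1}-\bar\mu_j)+\int h_Q(Z_t)\,\theta_t(\mathrm dQ)
\]
is an $\mathscr F_t$-martingale with bounded increments. It does not depend on $\beta$ or $R$. Its increment at date $t+1$ is within $O(\Delta_t+\Delta_{t+1})$ of
\[
Y_{t+1}-\mu_P+h_P(Z_{t+1})-h_P(Z_t),
\]
whose stationary second moment is $\sigma_P^2$. Hence $t^{-1}\sum_{j<t}(M_{j+1}-M_j)^2\to\sigma_P^2$ in probability.

We use the stable functional central limit theorem \citep[Chapter~7]{HL}. For a martingale with bounded increments whose average squared increments converge in probability to $\sigma^2$, it states that $N^{-1/2}M_{\lfloor N\cdot\rfloor}$ converges $\mathscr F_\infty$-stably to $\sigma B$, with $B$ independent of $\mathscr F_\infty$. By Lemma~\ref{l:learn}, $P$ is $\mathscr F_\infty$-measurable. So the convergence holds jointly with $P$.

Fix a horizon $L$. Eventually $LN<T$. For $t\le LN$, equation \eqref{e:path} gives
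\[
w_t=\sum_{j<t}b_P(w_j)+M_t+O\Big(1+\sum_{j<LN}\big(\eE(w_j)+\Delta_j^2\big)\Big).
\]
By H\"older's inequality and Lemma~\ref{l:path}, the remainder has mean at most
\[
C_L\big(N^{6/13}+\delta^{1/2}N+\delta N^{3/2}+\log N\big)=o(\sqrt N).
\]
Let $X_N(t):=N^{-1/2}w_{\lfloor Nt\rfloor}$ and $b_N(x):=\sqrt N\,b_P^\rho(\sqrt Nx)=b_P^{\rho N^{3/2}}(x)$. Then
\[
X_N(t)=\int_0^tb_N(X_N(t'))\dd t'+D_N(t),\qquad(P,D_N)\Longrightarrow(P,\sigma_PB).
\]

Pass to a Skorokhod representation on which this convergence is almost sure, enlarged to carry $X_N$ and $X$. There $b_N\to b:=b_P^\varrho$ locally uniformly on $(0,\infty)$. Fix $\eta>0$. Uniformly on $[0,L]$, monotonicity gives
\begin{align*}
b_N(X_N)&\le b_N(X+\eta)\le b(X)+o(1)&&\text{when }X_N>X+\eta,\\
b_N(X_N)&\ge b_N(X)\ge b(X)-o(1)&&\text{when }X_N<X-\eta .
\end{align*}
The initial value and the jumps of $X_N$ are $O(N^{-1/2})$. Integrating over each excursion of $X_N-X$ outside $[-\eta,\eta]$, we obtain
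\[
\sup_{[0,L]}|X_N-X|\le\eta+2\sup_{[0,L]}|D_N-\sigma_PB|+o(1).
\]
This proves the weak convergence. The $L^4$ bound in Lemma~\ref{l:path} gives convergence of the moments. For the informed household, apply the result to each point mass and integrate over $\theta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:welfare}]
Let $\Phi(a):=\beta\,\EE_z^PV_P(Ra+\hat Y,\hat Z)$, and define
\[
J_P(w,z,c):=V_P(w,z)-u(c)-\Phi(w-c)\ge0 .
\]
By telescoping and \eqref{e:tvc}, every plan with $c_t\ge y_-$ satisfies
\begin{equation}\label{e:regret}
\int V_P(w_0,z)\dd\theta-\EE\sum_t\beta^tu(c_t)=\sum_t\beta^t\,\EE J_P(w_t,Z_t,c_t).
\end{equation}
Consider a date on either path with $w_t\le\eta_0/\delta$. Write $c^*:=c_P(w_t,Z_t)$ and $\eE_t:=\eE(w_t)$. Then
\[
J_P=\big[u(c^*)+u'(c^*)(c_t-c^*)-u(c_t)\big]+\int_{w_t-c_t}^{w_t-c^*}\big(\Phi'(a)-u'(c^*)\big)\dd a .
\]
By \eqref{e:ce} and \eqref{e:path},
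\[
c_t-c^*=\bar\mu_t-\mu_P+O(\eE_t+\Delta_t^2),\qquad c^*=\mu_P+O(\eE_t^{1/2}).
\]
In the integral, $Ra+\hat Y$ is at least $y_-$ and is within a bounded distance of $w_t$. Theorem~\ref{t:main} for the point mass at $P$ and Lemma~\ref{l:airy}(1) therefore give $\Phi'(a)-u'(c^*)=O(\eE_t)$. Expanding the bracket, and using $\Delta_t^2\eE_t^{1/2}\le\Delta_t^3+\Delta_t\eE_t$, we obtain
\begin{equation}\label{e:J}
J_P=\tfrac12A_P(\bar\mu_t-\mu_P)^2+O\big(\Delta_t^3+\Delta_t\eE_t+\eE_t^2\big).
\end{equation}

For the lower bound on $W$, apply \eqref{e:regret} to the optimal plan and discard the dates $t\ge T$. By Lemma~\ref{l:path}, the errors in \eqref{e:J} have bounded discounted sum. The discarded main terms total at most $C\sum_{t\ge T}\beta^t/t\le C$.

For the upper bound, apply \eqref{e:regret} to the plug-in rule. At dates with $w_t>\eta_0/\delta$, we have $J_P\le Cw_t$, because $u'$ and $\Phi'$ are at most $u'(y_-)$ on the relevant ranges. These dates contribute at most $C\delta^3\sum_t\beta^t\EE w_t^4\le C$. Hence the loss of the plug-in rule is at most
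\[
\frac12\sum_t\beta^t\,\EE\big[A_P(\bar\mu_t-\mu_P)^2\big]+C .
\]
This loss is at least $W(\theta)$, and both claims follow.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:rate}]
If the support is finite, estimate $P$ by the support point nearest to $\tilde P_t$. By the proof of Lemma~\ref{l:learn}, the error probability is $O(t^{-2})$, with a constant depending on the support. The posterior mean minimizes mean squared error, so $\sum_t\EE(\bar\mu_t-\mu_P)^2<\infty$.

Now let $\theta$ have a continuous density. Almost surely, $P$ is an interior point at which the density is positive. The posterior density is proportional to the prior density times a product of Dirichlet densities, whose parameters are the transition counts plus one. This product concentrates at $P$, so its total variation distance from $\theta_t$ tends to zero. Thus, for $Q$ drawn from $\theta_t$, the rows of $\sqrt t(Q-\tilde P_t)$ are asymptotically independent centered normal vectors. Row $z$ has the multinomial covariance matrix of $P(z,\cdot)$ divided by $\pi_P(z)$.

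The function $H:=\bar y+h_P$ solves $H-PH=\bar y-\mu_P$. Differentiating $\pi_PP=\pi_P$ then gives $\mathrm d\mu_P=\pi_P(\mathrm dP)H$. So the posterior law of $\sqrt t(\mu_Q-\mu_{\tilde P_t})$ tends to a normal law with variance
\[
\sum_z\pi_P(z)\Var_{P(z,\cdot)}H=\tau_P^2 .
\]
The fourth moment bounds in Lemma~\ref{l:learn} turn this into convergence of $t\Var_{\theta_t}(\mu_Q)$ to $\tau_P^2$ in $L^1$. Replacing $A_P$ by its posterior mean changes $\EE[A_P(\bar\mu_t-\mu_P)^2]$ by $O(\EE\Delta_t^3)=o(1/t)$. Therefore
\[
t\,\EE\big[A_P(\bar\mu_t-\mu_P)^2\big]\to\int A_P\tau_P^2\dd\theta .
\]
Since $\sum_{t\ge1}\beta^t/t=\log(1/\delta)$, the result follows from Theorem~\ref{t:welfare}.
\end{proof}

\end{document}
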